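# ARCING WITH UNIT VOTES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breiman showed that there are arcing algorithms which drive the largest edge on the training set down to its smallest possible value φ\*. We determine, up to logarithmic factors, how fast this can be done when every selected classifier gets one vote and no vote is ever changed. Multiplicative weights come within √(log N/k) of φ\* after k steps on N instances. We give a randomized algorithm that comes within √N/k, up to logarithms, at all steps simultaneously. More generally, √N can be replaced by the factorization norm of the selected error sets. For trees of fixed depth this gives rate 1/k with polylogarithmic dependence on N. Lower bounds show that the rate is nearly optimal and cannot be derived from the weak learning inequality alone.

## 1. Introduction

### 1.1 Background

An arcing algorithm repeatedly reweights a training set, selects the classifier with the least weighted error, and gives it a vote. The *edge* of an instance is the fraction of the votes that misclassify it. For a vector of votes **c**, write top(**c**) for the largest edge. The *bottom edge* φ\* is the least possible value of top(**c**).

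The main result of Breiman [1997], Theorems 7.1 and 7.2, is that two arcing algorithms are *universal*: without knowing φ\*, they produce votes **c**ₖ with top(**c**ₖ) → φ\*. Both use unequal votes, and no rate is stated. His normalized algorithms, such as arc-x4, give one vote to each selected classifier. We ask how quickly an algorithm with this voting rule can approach φ\*.

### 1.2 Earlier Rates

With unit votes, multiplicative weights give top(**c**ₖ) − φ\* = O(√(log N/k)) (Freund and Schapire [1996]). Rätsch and Warmuth [2005] obtained the same order for a modification of Adaboost. Rudin, Schapire and Daubechies [2007] proved a slower rate for Breiman's second algorithm, now called arc-gv.

Better bounds have come from changing the rules.

- Grønlund, Larsen and Mathiasen [2019] train extra classifiers, keep k of them and reweight these. They reach O(√(log(2+N/k)/k)), and extend a lower bound of Klein and Young [1999] to show that this is optimal for log N ≤ k ≤ cN.
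- Cutting plane methods (Vaidya [1996]) converge geometrically once k is large compared with N. They recompute real-valued votes and discard most of the classifiers.
- For ensembles of bounded VC-dimension, Alon et al. [2023] save steps by replacing voting with more complicated combination rules.

Herding does use equal weights and can converge at rate 1/k. It solves a moment matching problem, and its constant depends on how far the target is from the boundary of a convex hull (Bach, Lacoste-Julien and Obozinski [2012]). We know of no earlier unit-vote arcing algorithm with rate 1/k, up to logarithms, and a constant polynomial in N.

### 1.3 Our Study

Theorem 6.1 gives a universal unit-vote algorithm such that, with probability at least 1−δ, for all k,

$$\mathrm{top}(\mathbf c_k)-\phi^*\le C\,\frac{1+\gamma(A_k)}{k}\,\log^{7/2}(2Nk/\delta).$$

Here γ(Aₖ) is the factorization norm of the matrix of errors made so far. Omitting logarithms, the bound specializes as follows.

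| Ensemble | top(**c**ₖ) − φ\* |
|---|---|
| arbitrary | $\min(1/\sqrt k,\ \sqrt N/k)$ |
| error sets of VC-dimension d ≥ 2 | $\min(k,N)^{1/2-1/(2d)}/k$ |
| trees of fixed depth D on q variables | $q^{D/2}/k$ |

The difficulty is that each exploratory step casts a permanent vote, and the bound must hold while the exploration goes on. We choose the weightings so that every dyadic block of selected classifiers has a good combination with *almost equal* votes (Sections 3 and 4). After a slight rescaling, the votes for a block dominate those for its two halves. Hence one can pass from each good combination to the next by only adding votes, which is done by repeating old weightings (Section 5). Section 6 assembles the algorithm, Section 7 gives lower bounds, and Section 8 has concluding remarks.

## 2. Framework and Excess

There are N labeled instances and a finite ensemble H, with any number of classes. The error vector $a\in\{0,1\}^N$ of a classifier marks the instances it misclassifies. Its error under a probability Q on the instances is ⟨Q,a⟩. By Theorem 2.2 of Breiman [1997], which is a form of the minimax theorem,

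$$\phi^*=\max_Q\min_{H}\,\langle Q,a\rangle. \tag{2.1}$$

**Definition 2.1.** *At step k, a unit-vote arcing algorithm chooses a probability $Q_k$, using the earlier error vectors and possibly random bits. A classifier with least $Q_k$-error is selected, ties being broken by a fixed rule, and receives one vote. If the error vectors are $a_1,a_2,\dots$, the excess is*

$$\mathrm{exc}(k)=\max_n\sum_{j\le k}a_j(n)-k\phi^*=k\,(\mathrm{top}(\mathbf c_k)-\phi^*).$$

As in Breiman's algorithms, a classifier may be selected more than once.

**Definition 2.2.** *For a matrix A, let*

$$\gamma(A)=\max_{P,Q}\ \|\mathrm{diag}(P)^{1/2}A\,\mathrm{diag}(Q)^{1/2}\|_*,$$

*where P and Q are probabilities on the rows and columns, and $\|\cdot\|_*$ is the sum of the singular values.*

This is the dual form of the factorization norm γ₂ (Lee, Shraibman and Špalek [2008]). It is a norm, and it does not decrease when rows are added. The Cauchy–Schwarz inequality gives two bounds:

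$$\gamma(A)\le\sqrt{\mathrm{rank}\,A}\quad\text{if all entries lie in }[-1,1], \tag{2.2}$$

$$\gamma(A)\le\max_t|u_t|\,\max_n|v_n|\quad\text{if }A(t,n)=\langle u_t,v_n\rangle. \tag{2.3}$$

Throughout, |·| is the Euclidean norm, ⪯ is the semidefinite order, and C denotes absolute constants.

Our algorithm is a sequence of *runs*. A run has parameters $T=2^\ell\ge2$, $\Gamma\ge1$ and $0<\delta<1$. Put

$$B=4\Gamma\sqrt{\log 3N},\qquad L=\log(2NT/\delta),\qquad \alpha=\frac1{8\ell},\qquad \eta=\frac{\alpha}{8B}.$$

A run makes at most T *fresh* steps, interspersed with *repeats* of earlier weightings. In Sections 3–5 the index t counts only the fresh steps of one run, and

$$g_t=a_t-\langle Q_t,a_t\rangle\mathbf 1\in[-1,1]^N .$$

In those sections we consider only times t at which the matrix with rows $g_1,\dots,g_t$ has γ ≤ Γ. All choices among minimizers or multipliers are made by fixed rules.

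## 3. Enclosing the Error Vectors

**Lemma 3.1.** *There are matrices $I=S_0\preceq S_1\preceq\cdots$, with $S_t$ computed from $g_1,\dots,g_t$, such that $g_t^\top S_t^{-1}g_t\le1$ and every diagonal entry of $S_t$ is at most $B^2$.*

proof: Let $\beta=16\Gamma^2$, $\Psi(S)=\sum_n\exp(S_{nn}/\beta)$ and $G_0=0$. Let $S_t$ minimize

$$\Psi(S)+\mathrm{tr}(S^{-1}G_{t-1})\quad\text{subject to}\quad S\succeq S_{t-1},\quad g_t^\top S^{-1}g_t\le1 .$$

This convex program is strictly feasible and has compact sublevel sets. Let $\tau_t\ge0$ be a Lagrange multiplier for the last constraint, and put $G_t=G_{t-1}+\tau_tg_tg_t^\top$. Then $\tau_t=\tau_tg_t^\top S_t^{-1}g_t$, and $S_t$ minimizes $\Psi(S)+\mathrm{tr}(S^{-1}G_t)$ over $S\succeq S_{t-1}$.

The gradient $W_t=\nabla\Psi(S_t)$ is diagonal, increases with t, and has trace $\Psi(S_t)/\beta$. Put $E_t=S_t^{-1}(S_t-S_{t-1})S_t^{-1}$. Differentiating in positive semidefinite directions, and in the direction $S_{t-1}-S_t$, gives

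$$S_tW_tS_t\succeq G_t,\qquad \mathrm{tr}\,W_t(S_t-S_{t-1})\le \mathrm{tr}\,G_tE_t. \tag{3.1}$$

Fix a final time f and let $R=\sum_{t\le f}\tau_t$. We have $E_t\preceq S_t^{-1}$. Also $E_t\preceq S_{t-1}^{-1}-S_t^{-1}$, because $I-X\preceq X^{-1}-I$ for $X=S_t^{-1/2}S_{t-1}S_t^{-1/2}$. Hence $\sum_{t=s}^fE_t\preceq2S_s^{-1}$. By convexity of Ψ and (3.1),

$$\Psi(S_f)-\Psi(I)\le\sum_{t\le f}\mathrm{tr}\,G_tE_t\le2\sum_{s\le f}\tau_sg_s^\top S_s^{-1}g_s=2R. \tag{3.2}$$

Next put $y_t=\sqrt{\tau_t}\,W_f^{1/2}g_t$, $Y_t=\sum_{s\le t}y_sy_s^\top$ and $Z_t=W_f^{1/2}S_tW_f^{1/2}$. Then $\tau_t=y_t^\top Z_t^{-1}y_t$, and $Z_t^2\succeq Y_t$ by (3.1). For ρ > 0, operator monotonicity of the square root and concavity of its trace give

$$y_t^\top(Z_t^2+\rho I)^{-1/2}y_t\le y_t^\top(Y_t+\rho I)^{-1/2}y_t\le2\,\mathrm{tr}(Y_t+\rho I)^{1/2}-2\,\mathrm{tr}(Y_{t-1}+\rho I)^{1/2}.$$

Sum over t and let ρ → 0. By Definition 2.2,

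$$R\le2\,\mathrm{tr}\,Y_f^{1/2}\le2\Gamma\sqrt{R\,\mathrm{tr}\,W_f}.$$

So $R\le4\Gamma^2\Psi(S_f)/\beta=\Psi(S_f)/4$. Now (3.2) gives $\Psi(S_f)\le2\Psi(I)\le3N$. Every diagonal entry is therefore at most $\beta\log3N=B^2$. ∎

comments: Nikolov, Tang and Ullman [2026] introduced this online factorization problem and solved it up to logarithmic factors. The proof above keeps the paper self-contained. Its square root telescoping is that of Duchi, Hazan and Singer [2011].

## 4. Reweighting

### 4.1 Description

A *block* is a dyadic interval in {1,…,T}. There are 2T−1 blocks. Let Ent(P) = −Σ P(n) log P(n), and put

$$\psi(r)=r-2\alpha|r|,\qquad\chi(r)=r-\alpha|r|.$$

For a block J and $\theta\in\mathbb R^N$, define

$$F_t^J(\theta)=\max_P\Big[\langle P,\theta\rangle+\mathrm{Ent}(P)+\eta\sum_{s\in J,\ s\le t}\psi(\langle P,g_s\rangle)\Big],$$

where the maximum is over probabilities on the instances. The objective is strictly concave. So $F_t^J$ is continuously differentiable, and its gradient is the maximizing P.

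Let $v_t\in[0,1]^N$ be the diagonal of $S_t/B^2$. Let $\theta_t$ be a Gaussian vector with mean $-Lv_t$ and covariance $LS_t/B^2$.

**Reweighting Rule**

*At fresh step t, for each block J containing t, put*

$$Q_t^J=E\,\nabla F_{t-1}^J(\theta_{t-1}),\qquad\pi_t^J=\prod_{s\in J,\ s<t}\big(1+\alpha\langle Q_s^J,g_s\rangle\big).$$

*Let $Q_t$ be the average of these $Q_t^J$ with weights proportional to $\pi_t^J$.*

Since the Gaussian vector is integrated out, this rule is deterministic.

### 4.2 Balance

**Lemma 4.1.** *For every completed block J and every probability P,*

$$\sum_{t\in J}\psi(\langle P,g_t\rangle)\le\sum_{t\in J}\chi(\langle Q_t^J,g_t\rangle)+24BL/\alpha .$$

proof: Drop the superscript on F and write KL for relative entropy. We use two facts. First, if u is concave and Lipschitz and P maximizes u + Ent, then P has full support, and first order optimality gives

$$u(P')+\mathrm{Ent}(P')\le u(P)+\mathrm{Ent}(P)-\mathrm{KL}(P'\|P) \tag{4.1}$$

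for all probabilities P′. Second, Jensen's inequality gives

$$\langle P',y\rangle\le\mathrm{KL}(P'\|P)+\log\langle P,e^y\rangle, \tag{4.2}$$

where functions of a vector act coordinatewise. Together they imply

$$F_t(\theta+y)\le F_t(\theta)+\log\langle\nabla F_t(\theta),e^y\rangle. \tag{4.3}$$

Fix t ∈ J and write $g=g_t$, $\mu=v_t-v_{t-1}$, $\theta=\theta_{t-1}$. The vector $\theta_t$ is distributed as $\theta-L\mu/2+\zeta$, where ζ is an independent Gaussian vector with mean $-L\mu/2$ and covariance $L(S_t-S_{t-1})/B^2$. Each coordinate of $e^\zeta$ has expectation 1. So (4.3) and Jensen's inequality give

$$EF_t(\theta_t)-EF_{t-1}(\theta_{t-1})\le ED,\qquad D(\theta)=F_t(\theta-L\mu/2)-F_{t-1}(\theta). \tag{4.4}$$

Comparing the two objectives shows that $|D|\le L/2+2\eta\le L$.

Let $P_0=\nabla F_{t-1}(\theta)$ and $P_1=\nabla F_t(\theta-L\mu/2)$, so that $\nabla D=P_1-P_0$. By (4.1),

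$$Z:=\eta\psi(\langle P_1,g\rangle)-D\ \ge\ \mathrm{KL}(P_1\|P_0)+\tfrac L2\langle P_1,\mu\rangle\ \ge0. \tag{4.5}$$

Put

$$X_0=E\langle P_0,g\rangle=\langle Q_t^J,g\rangle,\qquad X_1=E\langle P_1,g\rangle,\qquad Y=E|\langle P_1,g\rangle|.$$

To compare $X_1$ with $X_0$, set $x=S_t^{-1}g$ and split g into $g'=S_{t-1}x$ and $g''=(S_t-S_{t-1})x$. By Lemma 3.1, $x^\top S_tx\le1$.

*The part g″.* Cauchy–Schwarz for the form $S_t-S_{t-1}$ gives $g''(n)^2\le B^2\mu(n)$. Thus $y=\pm g''/(2B)$ satisfies $y^2\le\mu/4\le1/4$, and so $e^{y-y^2}\le1+y$. Applying (4.2) to $y-y^2$ gives

$$\langle P_1-P_0,y\rangle\le\mathrm{KL}(P_1\|P_0)+\langle P_1,y^2\rangle\le Z.$$

Hence $|\langle P_1-P_0,g''\rangle|\le2BZ$.

*The part g′.* Gaussian integration by parts gives

$$E\langle P_1-P_0,g'\rangle=\frac{B^2}{L}\,E\big[\langle x,\theta-E\theta\rangle D\big].$$

Here $\langle x,\theta-E\theta\rangle=\sigma z$, with z standard normal and $\sigma\le\sqrt L/B$. Since $E(|z|-2\sqrt L)^+\le e^{-2L}$ and $|D|\le L$,

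$$|E\langle P_1-P_0,g'\rangle|\le\frac B{\sqrt L}\big(2\sqrt L\,E|D|+Le^{-2L}\big)\le2B\,E|D|+Be^{-L}.$$

By (4.5), $E|D|\le EZ+2\eta Y$. Adding the two parts gives

$$|X_1-X_0|\le4B(EZ+\eta Y)+Be^{-L}.$$

Now $|X_1|\le Y$, the function χ is 2-Lipschitz, and $8\eta B=\alpha$. Therefore

$$\begin{aligned}ED&=\eta(X_1-2\alpha Y)-EZ\\&\le\eta\chi(X_1)-\alpha\eta Y-EZ\\&\le\eta\chi(X_0)+\alpha(EZ+\eta Y)+e^{-L}-\alpha\eta Y-EZ\\&\le\eta\chi(X_0)+e^{-L}.\end{aligned}$$

Sum (4.4) over t ∈ J. Just before the block starts, the value of $EF_t(\theta_t)$ is $E\log\sum_ne^{\theta_t(n)}\le\log N\le L$. At the end of the block it is at least $-L+\eta\sum_{t\in J}\psi(\langle P,g_t\rangle)$. Since $Te^{-L}\le L$, the lemma follows, with remainder $3L/\eta=24BL/\alpha$. ∎

**Theorem 4.2.** *For every completed block J there are numbers $w_t^J\in[1-2\alpha,1+2\alpha]$, t ∈ J, such that*

$$\sum_{t\in J}w_t^Jg_t(n)\le25BL/\alpha\quad\text{for all }n.$$

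proof: Define $\pi_t^J$ by the same product for all blocks, whether or not they contain t. Since $\langle Q_t,g_t\rangle=0$, we have

$$\sum_{J\ni t}\pi_t^J\langle Q_t^J,g_t\rangle=0.$$

So the sum of $\pi_t^J$ over all blocks remains 2T−1. For |r| ≤ 1 we have $\log(1+\alpha r)\ge\alpha r-\alpha^2r^2\ge\alpha\chi(r)$. Hence

$$\sum_{t\in J}\chi(\langle Q_t^J,g_t\rangle)\le\log(2T)/\alpha\le L/\alpha .$$

Lemma 4.1 now gives $\sum_{t\in J}\psi(\langle P,g_t\rangle)\le25BL/\alpha$ for every P. But ψ(r) is the minimum of wr over $w\in[1-2\alpha,1+2\alpha]$. The minimax theorem supplies one vector $w^J$ that works for every P. ∎

comments: i) The vector $w^J$ is found by linear programming. For a block of length one we take $w^J=1$.

ii) Charging the movement of an averaged maximizer to a Gaussian potential is the Steiner point argument of Bubeck et al. [2020]. The weights π follow the Prod rule of Cesa-Bianchi, Mansour and Stoltz [2007], applied to dyadic intervals as in Daniely, Gonen and Shalev-Shwartz [2015]. Bullins et al. [2026] showed, in convex optimization, that capped weights chosen in hindsight can beat the rate of uniform averaging. Here the weights must be almost equal, on all blocks at once.

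## 5. Voting

### 5.1 Target Votes

We first describe fractional targets $b_t$ for the number of votes obtained from the weighting $Q_t$. Let $\kappa=(1+2\alpha)/(1-2\alpha)$. Then $\log\kappa\le4\alpha/(1-2\alpha)\le2/(3\ell)$, so $\kappa^\ell<2$.

**Target Rule**

*At fresh step t, set $b_t=1$. Then take the blocks of length at least two that end at t, in increasing order of length. For such a block J, of length $2^j$, raise $b_s$ to $\kappa^jw_s^J$ for all s ∈ J. Do this in T sweeps through J, each adding 1/T of the required amount to each $b_s$ in turn.*

Call each of these small additions an *increment*.

**Lemma 5.1.** *There are at most $\ell T^2$ increments, each in [0,1]. At all times,*

$$\sum_sb_sg_s(n)\le400\,\ell(\ell+1)BL+2\quad\text{for all }n.$$

proof: Before the raise for J, its targets lie between 1 and $\kappa^{j-1}(1+2\alpha)=\kappa^j(1-2\alpha)$. The new targets lie between this last number and $2(1+2\alpha)<3$. So each increment lies in [0, 2/T]. There are at most $T^2$ increments for each j.

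By Theorem 4.2, a block whose targets are $\kappa^jw^J$ contributes at most $50BL/\alpha=400\ell BL$ to the sum. Between raises, the fresh steps are partitioned into at most ℓ+1 such blocks. Indeed, suppose the block last treated has length $2^j$, j ≥ 0, and ends at t. The partition consists of this block and those in the binary decomposition of $\{1,\dots,t-2^j\}$.

After a whole number of sweeps, b is a convex combination of its values before and after the raise, so the same bound holds. An unfinished sweep adds at most T·2/T = 2. ∎

### 5.2 Rounding

Number the increments i = 1, 2, …. Suppose increment i adds $p_i$ to $b_s$, and t is the most recent fresh step. Put $y_i=g_s$ and $V_i=S_t$. The matrices $V_i$ increase with i, and $y_i^\top V_i^{-1}y_i\le1$. Let λ = 32L and $u_0=0$.

**Repeat Rule**

*Let $x_i$ be $y_i^\top V_i^{-1}u_{i-1}/\lambda$, truncated to [−1,1]. Draw $z_i\in\{0,1\}$ with mean $p_i-p_i(1-p_i)x_i$. If $z_i=1$, make an arcing step with the old weighting $Q_s$. In either case set $u_i=u_{i-1}+(z_i-p_i)y_i$.*

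A repeat of $Q_s$ selects the same classifier as before. Repeats do not enter the reweighting or target rules. Thus the sequence $(p_i,y_i,V_i)$ is nonrandom.

**Lemma 5.2.** *With probability at least $1-(2N+2)\ell T^2e^{-4L}$, we have $\|u_i\|_\infty\le32BL$ for all i.*

proof: Let $\mathcal E_i$ be the event that none of $x_1,\dots,x_i$ needed truncation. We show by induction that

$$E\big[e^{\langle\theta,u_i\rangle};\mathcal E_i\big]\le\exp(2\lambda\,\theta^\top V_i\theta)\quad\text{whenever }\theta^\top V_i\theta\le1. \tag{5.1}$$

This is clear for i = 0, with $V_0=I$.

Put $q=p_i(1-p_i)$ and $r=\langle\theta,y_i\rangle$, so that |r| ≤ 1. On $\mathcal E_i$, which is determined before $z_i$ is drawn,

$$\langle\theta,u_i\rangle=\langle\theta',u_{i-1}\rangle+r\,\big(z_i-E[z_i\mid\text{past}]\big),\qquad\theta'=\theta-\frac{qr}\lambda V_i^{-1}y_i .$$

The conditional variance of $z_i$ is $q(1-(1-p_i)x_i)(1+p_ix_i)\le2q$. Since $e^x\le1+x+x^2$ for |x| ≤ 1, the second term contributes a factor of at most $e^{2qr^2}$. Also

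$$\theta'^\top V_{i-1}\theta'\le\theta'^\top V_i\theta'\le\theta^\top V_i\theta-\frac{2qr^2}\lambda+\frac{q^2r^2}{\lambda^2}\le\theta^\top V_i\theta-\frac{qr^2}\lambda .$$

The induction hypothesis for θ′ now gives (5.1).

Apply (5.1) to θ/4. Markov's inequality gives

$$\Pr\big(\mathcal E_i,\ \langle\theta,u_i\rangle>\lambda\big)\le e^{-\lambda/8}=e^{-4L}\quad\text{whenever }\theta^\top V_i\theta\le1.$$

Taking $\theta=\pm V_{i+1}^{-1}y_{i+1}$ bounds the probability that the first truncation is at i+1. Taking θ to be ±1/B times a coordinate vector bounds that coordinate of $u_i$. A union bound finishes the proof. ∎

comments: This is the self-balancing walk of Alweiss, Liu and Sawhney [2021], with biased coins. Nikolov, Tang and Ullman [2026] also combine that walk with an online factorization.

## 6. A Universal Algorithm with Unit Votes

**arc-unit algorithm**

*Fix δ ∈ (0,1) and start a run with T = 2, Γ = 1. Within a run, follow the reweighting, target and repeat rules.*

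*If a fresh step makes γ(g₁,…,gₜ) exceed Γ, end the run at once and double Γ. If all T fresh steps and their increments are completed, end the run and replace T by T². Then start a new run.*

*Every step, fresh or repeated, casts one permanent vote.*

From now on k and j count all steps of all runs, and $A_k$ is the matrix with rows $a_1,\dots,a_k$.

**Theorem 6.1.** *For every training set and ensemble, with probability at least 1−δ, arc-unit satisfies*

$$\max_n\sum_{j\le k}a_j(n)\le\sum_{j\le k}\langle Q_j,a_j\rangle+C(1+\gamma(A_k))\log^{7/2}(2Nk/\delta) \tag{6.1}$$

*for all k ≥ 1. Consequently*

$$\mathrm{top}(\mathbf c_k)\le\phi^*+C\,\frac{1+\gamma(A_k)}k\,\log^{7/2}(2Nk/\delta)\quad\text{for all }k\ge1. \tag{6.2}$$

*Moreover, top(**c**ₖ) → φ\* almost surely.*

proof: By (2.2), Γ never exceeds 2√N. The failure probability in Lemma 5.2 is therefore at most

$$4NT^3\Big(\frac{\delta}{2NT}\Big)^4\le\frac\delta{T\Gamma}.$$

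The product TΓ starts at 2 and at least doubles from each run to the next. So with probability at least 1−δ no run fails. Assume this event.

Consider the sum of $a_j-\langle Q_j,a_j\rangle\mathbf 1$ over any initial part of one run. It equals $\sum_sb_sg_s+u_i$, for the current b and $u_i$, apart from a possible final step at which Γ is exceeded. That step adds at most 1 to each coordinate. By Lemmas 5.1 and 5.2, every coordinate of the sum is at most

$$400\,\ell(\ell+1)BL+2+32BL+1\le U:=835\,\ell^2BL .$$

The quantity U also at least doubles from each run to the next. Hence the sum over all steps up to k is at most twice the U of the run containing step k.

It remains to bound the parameters of that run. The horizon is squared only after it has been reached, so $T\le\max(2,k^2)$. A matrix of vectors $g_t$ differs from the corresponding matrix of vectors $a_t$ by a rank one matrix with γ ≤ 1. The parameter Γ is doubled only after it has been exceeded, so $\Gamma\le2(1+\gamma(A_k))$. Substituting in U proves (6.1), and (2.1) gives (6.2).

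Each run is finite, and the failure probabilities are summable. By the Borel–Cantelli lemma, almost surely the failed runs contain only finitely many steps in all. Since $\gamma(A_k)\le\sqrt N$, convergence follows. ∎

**Corollary 6.2.** *In Theorem 6.1, $1+\gamma(A_k)$ can be replaced by:*

*i) $\sqrt{\min(k,N)}$, for every ensemble;*

*ii) $\min(k,N)^{1/2-1/(2d)}$, if the error sets have VC-dimension at most d, where d ≥ 2;*

*iii) $(2\sqrt q\,\lceil\log_22N\rceil)^D$, if H consists of trees of depth at most D whose splits are thresholds on single variables, out of q input variables.*

proof: Part i) is (2.2).

For ii), fix P and Q, and let $s_1\ge s_2\ge\cdots$ be the singular values in Definition 2.2. Haussler [1995] proved that a family of sets of VC-dimension at most d, whose pairwise symmetric differences have Q-measure greater than ρ ∈ (0,1], has at most $e(d+1)(2e/\rho)^d$ members. So for each j ≥ 1 we can choose at most j rows of $A_k$ such that every row differs from a chosen one on a set of Q-measure at most $4e^2j^{-1/d}$.

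Replacing each row by its chosen row gives an approximation of rank at most j. Hence

$$\sum_{i>j}s_i^2\le4e^2j^{-1/d},\qquad\sum_{j<i\le2j}s_i\le2e\,j^{1/2-1/(2d)}.$$

Sum over the powers of two below min(k,N), and add $s_1\le1$.

For iii), let $m=\lceil\log_22N\rceil$ and sort the instances by each variable. Either side of a split is a disjoint union of at most m dyadic intervals of ranks. Each instance lies in qm such intervals. So the indicator that an instance is on a given side has the form (2.3), with product of norms at most m√q.

Tensor D such representations, padding shorter paths with the whole range of ranks. Tensor the result with unit vectors for the label of the leaf and the label of the instance. Then sum over the at most $2^D$ leaves. This represents the indicator of correct classification, with product of norms at most $(2m\sqrt q)^D$. Subtracting it from the matrix of ones changes γ by at most 1. ∎

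comments: i) Inequality (6.1) uses only that the same weighting always produces the same classifier. It therefore holds for any deterministic fitting method, such as CART, whether or not the method finds the minimum.

ii) The expectations $Q_t^J$ need not be computed exactly. Replacing each by a probability within 1/T in ℓ₁ changes the right side of Lemma 4.1 by at most 2. Averages of polynomially many samples achieve this with high probability. Their random bits should be independent of those in the repeat rule. The first k steps then require polynomially many convex programs, each of size polynomial in N and k.

## 7. Lower Bounds

The first and third results below use the following construction. Take 2n instances, indexed by (i,+) and (i,−). To $\sigma\in\{-1,1\}^n$ associate the classifier that errs on (i,±) exactly when $\sigma(i)=\pm1$. Every combination has top(**c**) ≥ 1/2. If the vectors σ in the ensemble sum to zero, then φ\* = 1/2 and

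$$\mathrm{exc}(k)=\tfrac12\|\sigma_1+\dots+\sigma_k\|_\infty .$$

### 7.1 The Factor √N Is Necessary

This is the usual Hadamard argument of discrepancy theory.

**Theorem 7.1.** *For each N ≥ 4 there is an ensemble on which every sequence of unit votes has $\mathrm{exc}(k)\ge\sqrt{k/8}$ for all k ≤ N/8, and $\mathrm{exc}(k)\ge\sqrt N/10$ for a set of k of density at least 1/2.*

proof: Let m be the power of two with N/4 < m ≤ N/2. Take an m×m Hadamard matrix whose first column is constant, and delete that column. The rows now sum to zero. Use them as the ensemble, duplicating instances to bring their number up to N.

Suppose row i receives $z_i$ of the k votes, and let r = k mod m. By orthogonality and integrality,

$$|\sigma_1+\dots+\sigma_k|^2=m\sum_i(z_i-k/m)^2\ge r(m-r).$$

Thus $\mathrm{exc}(k)\ge\frac12\sqrt{r(1-r/m)}$. Apply this with k ≤ m/2, and with m/4 ≤ r ≤ 3m/4. ∎

### 7.2 The Factorization Norm Is Necessary

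Suppose there are two classes, and H has M members and is closed under exchanging them. Consider all problems obtained by taking a nonempty subset of the instances and labeling it arbitrarily. For each such problem and each r ≤ k, take the least excess attainable by any r unit votes from H. Let ω(k) be the largest of these numbers.

Every unit-vote method, even one that knows H, has excess at least ω(k) on one of these problems at some step up to k.

**Theorem 7.2.** *For any labeling and any k members of H,*

$$\gamma(A_k)\le C\,(1+\omega(k))\log M\,\log2k .$$

proof: Let K be the k×N matrix of predicted labels, written as ±1. Then $\gamma(A_k)\le(1+\gamma(K))/2$. Fix P and Q. By continuity we may take Q rational. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\mathrm{diag}(P)^{1/2}K\,\mathrm{diag}(Q)^{1/2}$. They are at most 1.

Suppose j ≥ 4 and $s_j>0$, and put m = ⌊j/4⌋. Express the nth column of $\mathrm{diag}(P)^{1/2}K$ in the left singular basis, keep its first j coordinates, and divide them by $s_1,\dots,s_j$. The resulting vectors $v_n$ satisfy $\sum_nQ(n)v_nv_n^\top=I_j$.

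We use the following case of the restricted invertibility theorem (Spielman and Srivastava [2012]). If p vectors satisfy $\sum y_iy_i^\top=I_j$, then some ⌊j/4⌋ of them have Gram matrix at least $j/(4p)$ times the identity.

Let p be a common denominator for Q, and list $v_n/\sqrt p$ exactly pQ(n) times. The theorem yields m distinct instances such that every x supported on them satisfies

$$\|Kx\|_\infty\ge|\mathrm{diag}(P)^{1/2}Kx|\ge s_j\Big|\sum_nx(n)v_n\Big|\ge\tfrac12s_j\sqrt j\,|x|\ge s_j\|x\|_1 .$$

By (2.1) and the symmetry of H, every labeling of these instances has $\phi^*\le(1-s_j)/2$.

Let r be the largest integer with $M^r<2^m$, so 0 ≤ r ≤ k. If r ≥ 1, some labeling is not reproduced by any strict majority of r votes. For that labeling, any r votes leave some instance with at least r/2 errors. Hence $rs_j\le2\omega(k)$, and this also holds for r = 0.

Since $j\le4(r+1)\log_2M+3$, we get

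$$js_j\le8(1+\omega(k))\log_2M .$$

This is trivially true for j ≤ 3 or $s_j=0$. Divide by j and sum over j ≤ k. ∎

comments: Thus the excess of arc-unit is at most $C\log M\log^{9/2}(2Nk/\delta)$ times 1+ω(k). The step of counting labelings follows Alon et al. [2023].

### 7.3 The Weak Learning Inequality Is Not Enough

Breiman's proofs of universality, and the usual regret arguments, use the selection rule only through $\langle Q_k,a_k\rangle\le\phi^*$. That inequality cannot yield Theorem 6.1.

**Theorem 7.3.** *For even N there are an ensemble and a history-dependent selection rule, always satisfying $\langle Q_k,a_k\rangle\le\phi^*$, against which every unit-vote algorithm has*

$$\max_{j\le k}\mathrm{exc}(j)\ge\min\big(\sqrt{k/8},\ N/16\big).$$

proof: We use the nearly orthogonal adversary familiar from online vector balancing. Let n = N/2, take the ensemble of all $\sigma\in\{-1,1\}^n$, and let u be the sum of the vectors selected so far.

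Choosing signs greedily gives a σ with $|\langle\sigma,u\rangle|\le\|u\|_\infty$. One of ±σ has $Q_k$-error at most 1/2. Select it. Then $|u|^2$ increases by at least $n-2\|u\|_\infty$. So either $\|u\|_\infty$ exceeds n/4 at some step up to k, or $|u|^2\ge kn/2$ after step k. ∎

## 8. Remarks

Under arc-unit, with probability at least 1−δ, no instance is ever misclassified by more than kφ\* + √N polylog(Nk/δ) of the first k classifiers. Theorem 7.1 shows that, logarithms aside, this error is already forced by the votes being integers. Not knowing the ensemble, and being unable to withdraw a vote, cost only logarithmic factors.

We have not determined the best power of the logarithm. For unstructured ensembles and k ≤ N, multiplicative weights have the smaller logarithmic factor. We also leave open whether the random rounding can be removed.

All of these results concern the training set. Breiman's experiments suggest that lowering top(**c**) need not lower test set error, and we make no claim that it does.
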